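# The lower spectral edge of conjugate kernel random matrices with stable weights and Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest eigenvalues of the $p\times p$ conjugate kernel matrix $YY^\top$, $Y=m^{-1/2}f(WX)$. The weights $W\in\mathbb R^{p\times n}$ are symmetric $\alpha$-stable with $\alpha<2$, the data $X\in\mathbb R^{n\times m}$ are Gaussian, and the dimensions are proportional with $p/m\to\gamma<1$. The activation is smooth and odd, and satisfies integrability and nondegeneracy conditions which cover $\tanh$, $\arctan$ and $xe^{-x^2}$. Set $\beta=\alpha$ if $f$ vanishes at infinity and $\beta=2\alpha$ otherwise. We show that the limiting law $\mu$ of Guionnet and Piccolo satisfies $\mu([0,t])\sim\Theta t^\beta$ with an explicit constant $\Theta$. It predicts the number of eigenvalues in $[0,t]$ down to $t=n^{-1+\varepsilon}$, provided the predicted number diverges. If $\beta>1$, the rescaled smallest eigenvalues converge to a Poisson process. If $\beta<1$, we prove a lower bound on the number of small eigenvalues which shows that the prediction fails below the scale $1/n$. For $f=\tanh$, the smallest eigenvalue is of order $n^{-1/(2\alpha)}$ when $\alpha>1/2$, and at most $\exp(-n^{1/(2\alpha)-1-o(1)})$ when $\alpha<1/2$.

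## 1. Introduction

We study the bottom of the spectrum of the conjugate kernel of a two-layer neural network with heavy-tailed weights. For light-tailed weights, the limiting eigenvalue distribution was found by Pennington and Worah [18] and by Benigni and Péché [4]. Guionnet and Piccolo [9] proved a global law for heavy-tailed weights and described the limit through its moments.

In this work, we ask down to which scale their law describes the spectrum near zero. This part of the spectrum governs the conditioning of least squares on the features, and the moments give no direct access to it. With Gaussian weights, a nonlinear activation and fewer neurons than samples, the limit has a gap at the origin, as follows from the equivalent model of [17]. Stable weights close the gap. For example, two $\tanh$ neurons with weights of size $w$ on the same input nearly agree, up to sign, outside an event of probability of order $1/w$. They produce an eigenvalue of order $1/w$ if the sample meets this event. When $w\gg n$, the sample typically misses it, and the eigenvalue is much smaller. Whether such pairs exist depends on the tail index, and this causes a phase transition.

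### 1.1. Model and main results

**Assumption 1.1** (Weights and data). The matrices $W\in\mathbb R^{p\times n}$ and $X\in\mathbb R^{n\times m}$ are independent. The entries of $X$ are i.i.d. standard Gaussian. We have $W_{ik}=n^{-1/\alpha}A_{ik}$, where the $A_{ik}$ are i.i.d. symmetric $\alpha$-stable, $\alpha\in\,]0,2[$, normalized so that $x^\alpha\,\mathbb P(|A_{ik}|>x)\to1$ as $x\to\infty$.

Other scale parameters can be absorbed into $f$.

**Assumption 1.2** (Activation function). The function $f\in C^\infty(\mathbb R)$ is odd, and:

- (a) $f^{(k)}\in L^1(\mathbb R)$ for all $k\ge1$, so that $a:=f(+\infty)$ exists;
- (b) $h:=f-a\,\mathrm{sgn}$ belongs to $L^{3/2}(\mathbb R)$;
- (c) $f^{(k)}(0)\ne0$ for infinitely many $k$.

It follows that $f$ and all its derivatives are bounded, and that $h\in L^2(\mathbb R)$. The examples $xe^{-x^2}$ and $\sin(x)e^{-x^2}$ of [9] satisfy the assumption with $a=0$. The functions $\tanh$, $\arctan$ and $\mathrm{erf}$ satisfy it with $a\ne0$.

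**Assumption 1.3** (Linear-width regime). As $n\to\infty$, we have $n/m\to\phi$ and $n/p\to\psi$, where $\phi,\psi\in\,]0,\infty[$ and $\gamma:=\phi/\psi<1$.

Set $Y=m^{-1/2}f(WX)$, with $f$ applied entrywise. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $M=YY^\top$, and define
$$N(t)=\#\{i:\lambda_i\le t\}.$$
If $f$ is also integrable, the global law of [9] states that $p^{-1}\sum_i\delta_{\lambda_i}$ converges weakly, almost surely, to a deterministic probability measure $\mu$. An approximation argument, given in Section 5, extends this convergence in probability to every $f$ as above.

We now define the exponent and the constant. Let $G,G',\Xi,\sigma,\sigma'$ be independent, where $G,G'$ are standard Gaussian, $\mathbb P(\Xi>x)=x^{-\alpha}$ for $x\ge1$, and $\sigma,\sigma'>0$ have the common law given by $\mathbb E e^{-x\sigma^2}=\exp(-\Gamma(1-\alpha/2)x^{\alpha/2})$. For $v,v'>0$, put
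$$J(v,v')=\frac1{2\sqrt{2\pi}}\int_{\mathbb R}\mathbb E_{G,G'}\big(f(vx+\sigma G)-f(v'x+\sigma'G')\big)^2\,dx .$$
This is a function of $\sigma$ and $\sigma'$. Define
$$(\beta,\Theta_0)=\begin{cases}\Big(\alpha,\ \big(\int f^2/\sqrt{2\pi}\big)^{-\alpha}\Big)&\text{if }a=0,\\[1mm] \Big(2\alpha,\ \dfrac1{2\psi}\,\mathbb E\big[J(1,\Xi)^{-2\alpha}\big]\Big)&\text{if }a\ne0,\end{cases}\qquad \Theta=\frac{\Theta_0}{(1-\gamma)^\beta}.$$
We will see that $0<\Theta<\infty$. Our first result finds the behavior of $\mu$ at zero and extends the global law to shrinking intervals.

**Theorem 1.4** (Local law at the lower edge). *Under Assumptions 1.1–1.3,*
$$\mu([0,t])\sim\Theta t^\beta\qquad\text{as }t\downarrow0.$$
*Moreover, if $t_n\to0$, $nt_n^\beta\to\infty$ and $t_n\ge n^{-1+\varepsilon}$ for some $\varepsilon>0$, then*
$$\frac{N(t_n)}{p\,\mu([0,t_n])}\to1\quad\text{in probability.}$$

The measure $\mu$ thus places the smallest eigenvalue at the scale $n^{-1/\beta}$. This is correct when $\beta>1$.

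**Theorem 1.5** (Poisson statistics). *Under Assumptions 1.1–1.3, suppose that $\beta>1$. Then the points $(\Theta p)^{1/\beta}\lambda_i$ converge in law to a Poisson process on $[0,\infty[$ with intensity $\beta x^{\beta-1}dx$. In particular, for $x>0$,*
$$\mathbb P\big((\Theta p)^{1/\beta}\lambda_1>x\big)\to e^{-x^\beta}.$$

When $\beta<1$, the measure $\mu$ still predicts many eigenvalues below $1/n$. The next result shows that this prediction is too small for every admissible activation. Hence the exponent $-1$ in Theorem 1.4 cannot be improved.

**Theorem 1.6** (Breakdown below the scale $1/n$). *Under Assumptions 1.1–1.3, suppose that $\beta<1$.*

- *(a) If $nt_n\to0$ and $\liminf nt_n^\beta>0$, then $N(t_n)/(p\,\mu([0,t_n]))\to\infty$ in probability. In particular, $n^{1/\beta}\lambda_1\to0$ in probability.*
- *(b) If $h$ decays faster than every power, then for every fixed $D\ge1$,*
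$$\frac{\log N(n^{-D})}{\log n}\to1-\beta\quad\text{in probability.}$$
*If $h$ has compact support, the same holds for $N(0)=\dim\ker M$.*
- *(c) If $f=\tanh$, so that $\alpha<1/2$, then for every $\omega_n\to\infty$,*
$$\mathbb P\big(\lambda_1\le\exp(-n^{1/(2\alpha)-1}/\omega_n)\big)\to1.$$

The transition occurs at $\alpha=1$ for decaying activations and at $\alpha=1/2$ for saturating ones. By Theorem 1.4, this is also the threshold for the finiteness of $\int x^{-1}d\mu(x)$. A smooth cutoff of $\tanh$, however distant, changes $\beta$ from $2\alpha$ to $\alpha$. A fixed cutoff therefore changes the limiting law, contrary to a side remark in [9].

Theorem 1.5 does not extend to all the light-tailed data allowed in [9]; see Remark 5.2. We do not treat $\gamma\ge1$, or the precise behavior of $N(t)$ between the scales $1/n$ and $n^{-1+o(1)}$. In particular, we do not obtain a limit law for $\lambda_1$ when $\beta\le1$.

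### 1.2. Related work

The closest work is [9]. We know of no earlier result on the behavior of its limiting measure at zero, or on the smallest eigenvalues of its model. For light-tailed weights, the largest eigenvalues were studied in [5].

Conditionally on $W$, the matrix $M$ is a sample covariance matrix with dependent coordinates. This viewpoint is standard, as is the leave-one-out computation in Section 4; see Bai and Zhou [2] and Louart, Liao and Couillet [14]. Fan, Ma, Paquette and Wang [8] and Ma and Misiakiewicz [15] proved local laws for such matrices under optimal concentration of quadratic forms. Lower bounds on the smallest eigenvalue were obtained in [7, 11, 19, 21] under moment, uniform integrability or small-ball conditions on one-dimensional marginals. These hypotheses are not available here. After whitening, some marginals of our feature vector are essentially carried by events of polynomially small probability. We use instead a potential argument which borrows from Srivastava and Vershynin [19] and Ahlswede and Winter [1]. Bounding a kernel from below by its Hermite components of high degree is also a known idea; see, for instance, [16].

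For linear models with heavy-tailed entries, the smallest eigenvalue was studied in [3, 10]. Lin, Pan, Zhao and Zhou [13] found Poisson lower outliers for sample correlation matrices at tail index $3$; see also [12]. Those outliers come from collisions of large entries, as our small eigenvalues do when $a\neq0$, but they are of order one.

### 1.3. Outline of proofs

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Given $W$, with rows $W_i$, define
$$y_i=f(W_i\cdot\xi),\qquad K=(\langle y_i,y_j\rangle)_{i,j\le p}=\mathbb E[M\mid W],$$
where the scalar product is that of $L^2(\xi)$. We identify explicit configurations of rows, called *defects*, which give small Rayleigh quotients for $K$. They are single large rows if $a=0$, and pairs of nearly parallel large rows otherwise.

The main task is to exclude all other sources of small eigenvalues. Gaussian integration by parts bounds $K$ from below by a diagonal matrix, which disposes of rows of moderate size. The Hermite components of high degree give a second lower bound, which is nearly block diagonal and is sharp on defects.

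We then show that sampling multiplies the small eigenvalues by $1-\gamma$, at scales $t\ge n^{-1+\varepsilon}$. Theorem 1.6 comes from defects that are saturated on the whole sample.

### 1.4. Overview

Section 2 counts the defects. Section 3 compares them with the small eigenvalues of $K$, and Section 4 passes from $K$ to $M$. The main theorems are proved in Section 5.

## 2. Asymptotics of the number of defects

The goal of this section is to define the defects and find the distribution of their Rayleigh quotients.

### 2.1. Preliminaries

Throughout Sections 2–4, we fix $t=t_n\to0$ and set
$$\tau=1/t,\qquad T=\tau^{0.99},\qquad d=nt^\beta .$$
We assume that $d$ has a limit in $]0,\infty]$. In particular, $\tau\le Cn^{1/\alpha}$. A random set is *negligible* if its cardinality is $o_{\mathbb P}(d)$. When $d$ is bounded, such a set is empty with probability tending to one (w.h.p.).

Positive constants $c,C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm or the Gaussian $L^2$ norm, and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $H$, let $N_H(x)$ count its eigenvalues that are at most $x$. By the spectral theorem, for every symmetric $E$ and every $\delta>0$,
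$$E=E_1+E_2,\qquad\|E_1\|\le\delta,\qquad\operatorname{rank}E_2\le\delta^{-2}\|E\|_F^2,\tag{2.1}$$
where $E_1,E_2$ are symmetric, with ranges contained in that of $E$.

Let $w_i=\max_k|W_{ik}|$, attained at $k=k(i)$, and put
$$s_i=|W_i|,\qquad\sigma_i=(s_i^2-w_i^2)^{1/2},\qquad u_i=W_i/s_i,\qquad R_{ij}=u_i\cdot u_j .$$
The law of $W_j$ given $(s_j,\sigma_j)$ is invariant under signed permutations of the coordinates. Hence, for $i\ne j$,
$$\mathbb E[R_{ij}^2\mid W_i,s_j,\sigma_j]=1/n.\tag{2.2}$$
By the stable limit theorem, $s_1$ converges in law to $\sigma$.

**Lemma 2.1.**

- *(a) For $1\le x\le x'$, we have $\mathbb P(s_1\ge x)\le Cx^{-\alpha}$ and $\mathbb P(s_1\ge x',\,\sigma_1\ge x)\le C(xx')^{-\alpha}$.*
- *(b) If $x_n\to\infty$, then $\mathbb P(s_1\ge x_n)\sim x_n^{-\alpha}$.*
- *(c) There is $b_0>0$ such that, for $n^{-1/\alpha}\le b\le b_0$, the row $W_1$ has at least $cb^{-\alpha}$ entries with modulus in $[b,1]$, except with probability $\exp(-cb^{-\alpha})$.*

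*Proof.* We have $n\mathbb P(|W_{11}|>x)\le Cx^{-\alpha}$ and $n\mathbb E[W_{11}^2;|W_{11}|\le x]\le Cx^{2-\alpha}$. This gives the first bound in (a). A union bound over $k(1)$ then gives $\mathbb P(w_1\ge x'/2,\sigma_1\ge x)\le C(xx')^{-\alpha}$. If $w_1<x'/2$ and $s_1\ge x'$, a sum of independent variables in $[0,x'^2/4]$, with total mean at most $Cx'^{2-\alpha}$, reaches $x'^2$. By Chernoff's bound, this has probability at most $Cx'^{-4\alpha}$.

For (b), note that $\mathbb P(w_1\ge x_n)\sim x_n^{-\alpha}$, while $\mathbb P(s_1\ge x_n,\sigma_1\ge\delta x_n)=O(x_n^{-2\alpha})$ for fixed $\delta\in\,]0,1[$. The count in (c) is binomial with mean at least a constant times $b^{-\alpha}$, so Chernoff's bound applies again. ∎

**Definition 2.2** (Defects). Let $(e_i)$ be the canonical basis of $\mathbb R^p$.

- If $a=0$, a *defect* is a singleton $D=\{i\}$ with $s_i\ge T$. We set $v_D=e_i$.
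- If $a\ne0$, a *defect* is a pair $D=\{i<j\}$ with $s_i,s_j\ge T$, $\sigma_i,\sigma_j\le\tau^{0.09}$ and $k(i)=k(j)=k$. We set $\iota=\mathrm{sgn}(W_{ik}W_{jk})$ and $v_D=(e_i-\iota e_j)/\sqrt2$.

In both cases, let $\zeta_D=\sum_iv_D(i)y_i$ and $\kappa_D=\|\zeta_D\|^2=v_D^\top Kv_D$. Let $N_*(x)$ be the number of defects with $\kappa_D\le x$.

By Lemma 2.1(a) and exchangeability of the columns,
$$\mathbb E\,\#\{\text{defects}\}\le CnT^{-\beta}.\tag{2.3}$$

### 2.2. Law of large numbers and Poisson limit

**Proposition 2.3.** *We have $0<\Theta_0<\infty$. If $d\to\infty$, then $N_*(xt)/(pt^\beta)\to\Theta_0x^\beta$ in probability for every $x>0$. If $pt^\beta\to\ell\in\,]0,\infty[$, the points $\kappa_D/t$ converge in law to a Poisson process with mean $\ell\Theta_0x^\beta$ on $[0,x]$.*

*Proof.* Suppose first that $a=0$. As $s\to\infty$, we have $s\,\mathbb Ef(sG)^2\to\int f^2/\sqrt{2\pi}$. By Lemma 2.1(b), a given row is a defect with $\kappa_D\le xt$ with probability $(1+o(1))\Theta_0(xt)^\alpha$. The rows are independent, and the claims follow.

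Suppose now that $a\ne0$. Since $f$ is odd, a defect $D=\{i,j\}$ satisfies
$$\kappa_D=\tfrac12\mathbb E\big(f(w_iG_0+\sigma_iG_1)-f(w_jG_0+\sigma_jG_2)\big)^2.\tag{2.4}$$
Here $G_0,G_1,G_2$ are jointly Gaussian and standard, and $G_0$ is independent of $(G_1,G_2)$. The correlation $\rho$ of $G_1$ and $G_2$ is, up to sign, the cosine between the two rows with column $k(i)$ removed.

As in (2.2), the conditional mean of $\rho^2$, given that $D$ is a defect, is $1/(n-1)$. The expected number of defects with $|\rho|>n^{-1/4}$ is therefore $O(d\tau^{0.02\alpha}n^{-1/2})=o(d)$. We discard them.

*Step 1: a lower bound on $\kappa_D$.* We claim that, for either row $i$ of $D$,
$$\kappa_D\ge c\min(\sigma_i,1)^2/w_i.\tag{2.5}$$
Bound the expectation in (2.4) from below by the expected conditional variance given $(G_0,G_2)$. Writing this variance with an independent copy gives
$$\kappa_D\ge\tfrac14\mathbb E\big(f(V+V')-f(V-V')\big)^2.$$
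Here $V,V'$ are independent centered Gaussians with $\operatorname{Var}V\in[w_i^2,2w_i^2]$ and $\operatorname{Var}V'=\sigma_i^2(1-\rho^2)/2$.

Choose $x_0$ such that $|f-a|\le|a|/2$ on $[x_0,\infty[$. For $v>0$, the integral of $f(x+v)-f(x-v)$ over $|x|\le x_0+v$ equals $2\int_{x_0}^{x_0+2v}f$, which has modulus at least $2|a|v$. By Cauchy–Schwarz, the integral of the square is at least $c\min(v,1)^2$. The density of $V$ is at least $c/w_i$ on $[-w_i,w_i]$. Moreover, $\mathbb P(\sigma_i/4\le|V'|\le\sigma_i)\ge c$ and $x_0+\sigma_i\le w_i$ for large $n$. This proves (2.5).

*Step 2: defects with smaller weights.* Fix $x>0$. Suppose that $\kappa_D\le xt$ and that $w_i=\min(w_i,w_j)$ lies in $[2^{-l-1}\tau,2^{-l}\tau]$, with $l$ large. Then (2.5) gives $\sigma_i^2\le C2^{-l}$. Also $2^{-l}\ge\tau^{-0.01}/2$, so Lemma 2.1(c) applies. Summing over the two rows and their common column, we bound the expected number of such defects by
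$$Cd\,2^{2\alpha l}\exp(-c2^{\alpha l/2}).$$
Thus the defects with $\kappa_D\le xt$ and $\min(w_i,w_j)\le\delta\tau$ have expected number at most $\epsilon(\delta)d$, where $\epsilon(\delta)\to0$ as $\delta\to0$.

*Step 3: the remaining defects.* Fix $\delta>0$, and call an entry *big* if its modulus exceeds $\delta\tau$. Consider the pairs of big entries in a common column. Those having a third big entry in their column, or in one of their rows, have expected number $O(n\tau^{-3\alpha})=o(d)$. We discard them. The number of columns with exactly two big entries is binomial, with $n$ trials and mean
$$(1+o(1))\,\frac{pt^{2\alpha}}{2\psi\,\delta^{2\alpha}}.\tag{2.6}$$

Condition on the positions of all big entries. The retained columns determine disjoint pairs of rows, whose parameters $(w_i/\tau,w_j/\tau,\sigma_i,\sigma_j,\rho)$ are i.i.d. These parameters converge in law to $(\delta\Xi_1,\delta\Xi_2,\sigma,\sigma',0)$, with independent components and with $\Xi_1,\Xi_2$ distributed as $\Xi$. Indeed, the rest of each row is conditioned only on having no big entry, an event whose probability tends to one. In particular, each pair is a defect with probability tending to one.

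Substitute $G_0=x/\tau$ in (2.4). Since $h\in L^2(\mathbb R)$, the map
$$(v,v',b,b')\mapsto f(v\,\cdot+b)-f(v'\,\cdot+b')\in L^2(\mathbb R)$$
is continuous. Its squared norm is at most $C(1+|b|+|b'|)$, locally uniformly in $v,v'>0$. Dominated convergence shows that $\kappa_D/t$ converges in law to $J(\delta\Xi_1,\delta\Xi_2)$.

The function $J$ is homogeneous of degree $-1$, and is unchanged when $(v,\sigma)$ and $(v',\sigma')$ are exchanged. The minimum of $\Xi_1,\Xi_2$ has tail $x^{-2\alpha}$. The ratio of the maximum to the minimum is independent of it and is distributed as $\Xi$. Consequently,
$$\delta^{-2\alpha}\,\mathbb P\big(J(\delta\Xi_1,\delta\Xi_2)\le x\big)=\mathbb E\min\big(\delta^{-2\alpha},\,x^{2\alpha}J(1,\Xi)^{-2\alpha}\big).$$
As $\delta\downarrow0$, this increases to $2\psi\Theta_0x^{2\alpha}$. Passing to the limit in (2.5) gives $c\min(\sigma,1)^2\le J(1,\Xi)<\infty$. All negative moments of $\sigma$ are finite, so $0<\Theta_0<\infty$.

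Apply the law of large numbers, or the Poisson approximation, to the binomial count (2.6) with these independent marks. Letting $\delta\to0$ and using Step 2 completes the proof. ∎

## 3. Small eigenvalues of the population kernel

In this section, we show that defects account for all but a negligible number of the small eigenvalues of $K$.

**Proposition 3.1.** *For fixed $0<x'<x<x''$,*
$$N_*(x't)-o_{\mathbb P}(d)\le N_K(xt)\le N_*(x''t)+o_{\mathbb P}(d).$$

### 3.1. Two auxiliary estimates

The first estimate is a diagonal lower bound which loses a small power of $\tau$.

**Lemma 3.2.** *There is a negligible set $\mathcal B$ of rows such that, w.h.p., every $v\in\mathbb R^p$ vanishing on $\mathcal B$ satisfies*
$$v^\top Kv\ge v^\top\Lambda v,\qquad\Lambda:=\tau^{-0.005}\operatorname{diag}\big((1+s_i)^{-1}\big).$$

For the second, let $\Pi_r$ be the projection onto polynomials of degree at most $r$ in Gaussian $L^2$, in any dimension, and let $\Pi_r^\perp=1-\Pi_r$. If $F,F'$ have coefficients $F_k,F'_k$ in the orthonormal Hermite basis, then for unit vectors $u,u'$,
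$$\langle F(u\cdot\xi),F'(u'\cdot\xi)\rangle=\sum_kF_kF'_k\,(u\cdot u')^k.\tag{3.1}$$
The coefficients $c_k$ of $\mathrm{sgn}$ satisfy $\sum_kc_k^2\rho^k=\frac2\pi\arcsin\rho$. Hence they vanish for even $k$, and $c_k^2\asymp k^{-3/2}$ for odd $k$. Set
$$r_0=\tau^{1.5},\qquad r_1=\tau^{1.55},\qquad f_s(x)=f(sx),\qquad h_s(x)=h(sx).$$

**Lemma 3.3.** *The following bounds hold uniformly in the indicated ranges.*

- *(a) If $s\le\tau^{0.7}$, then $\|\Pi_{r_0}^\perp f_s\|=O(\tau^{-k})$ for every $k$.*
- *(b) If $s>0$ and $r\ge1$, then $\|\Pi_r^\perp f_s\|^2\le Cr^{-1/2}$.*
- *(c) If $s\ge T$, then $\|\Pi_{r_1}h_s\|^2=o(t)$.*

We first deduce the proposition from these lemmas.

### 3.2. Proof of Proposition 3.1

Call two distinct rows *linked* if $s_i,s_j>\tau^{0.7}$ and $|R_{ij}|\ge1/2$. For large $n$, the two rows of a defect are linked. We discard $\mathcal B$ and the following rows, whose expected numbers are bounded using Lemma 2.1(a) and (2.2).

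- If $a=0$, we discard all linked rows. Their expected number is $O(n\tau^{-1.4\alpha})$.
- If $a\ne0$, we discard the components of the link graph that have at least three rows. Each such row lies on a path of length two. Conditioning on the middle row gives the bound $O(n\tau^{-2.1\alpha})$.
- If $a\ne0$, we also discard linked pairs with $s_i,s_j\ge T$ that are not defects. Such a pair has $\max(\sigma_i,\sigma_j)>\tau^{0.09}$. Otherwise $u_i$ and $u_j$ would be within $O(\tau^{-0.9})$ of coordinate axes, and the link would force the axes to coincide. The expected number is therefore $O(nT^{-2\alpha}\tau^{-0.09\alpha})=O(n\tau^{-2.07\alpha})$.

All these sets are negligible.

*The upper bound.* Let $\hat y_i=\Pi_{r_0}^\perp y_i$, with Gram matrix $\hat K\preceq K$. If $i\ne j$ are not linked, then (3.1) and Lemma 3.3(a) give, for every $k$,
$$|\hat K_{ij}|\le|R_{ij}|^{r_0}\|\hat y_i\|\|\hat y_j\|\le C_k\tau^{-k}|R_{ij}|.$$
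Let $E$ be the matrix formed by these entries, with zeros elsewhere. By (2.2), $\mathbb E\|E\|_F^2=O(n\tau^{-2k})$. By (2.1), $E$ is the sum of a matrix of norm at most $t^2$ and a matrix of rank $o_{\mathbb P}(d)$.

Fix $\delta\in\,]0,1[$ and $x_1>x$ with $x_1/(1-\delta)<x''$. After restriction to the retained rows, Lemma 3.2 gives, w.h.p.,
$$K\succeq H+(1-\delta)E,\qquad H:=(1-\delta)(\hat K-E)+\delta\Lambda .$$
Interlacing and Weyl's inequality yield $N_K(xt)\le N_H(x_1t)+o_{\mathbb P}(d)$. The matrix $H$ is block diagonal, with blocks of size one if $a=0$ and of size at most two otherwise. It suffices to prove that each block has at most one eigenvalue in $[0,x_1t]$, and that a block with such an eigenvalue is a defect with $\kappa_D\le x''t$.

Let $v$ be a unit vector supported on a block, with $v^\top Hv\le x_1t$. Then
$$\Big\|\sum_iv_i\hat y_i\Big\|^2\le\frac{x_1t}{1-\delta},\qquad v_i^2=O(\tau^{-0.005})\ \text{ whenever }s_i<T.\tag{3.2}$$
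The block therefore contains a row with $s_i\ge T$. If $a=0$, it is a defect. Lemma 3.3(c) then gives $\kappa_D=\|\hat y_i\|^2+o(t)$, as required.

Suppose that $a\ne0$. Lemma 3.3(c) and the asymptotics of $c_k$ give
$$\|(\Pi_{r_1}-\Pi_{r_0})y_i\|\ge c\tau^{-3/8}\qquad\text{whenever }s_i\ge T.\tag{3.3}$$
By Lemma 3.3(b), every row satisfies $\|\hat y_j\|\le C\tau^{-3/8}$. If the block had only one row with $s_i\ge T$, the second bound in (3.2) would give $\|\sum_jv_j\hat y_j\|\ge(c-o(1))\tau^{-3/8}$. This contradicts the first bound in (3.2). Hence the block is a defect $D=\{i,j\}$.

Put $\zeta^\pm=(y_i\pm\iota y_j)/\sqrt2$, so that $\zeta^-=\zeta_D$. Since $\iota R_{ij}\ge1-C\tau^{-1.8}$,
$$\big\|\Pi_{r_1}\big(\mathrm{sgn}(u_i\cdot\xi)-\iota\,\mathrm{sgn}(u_j\cdot\xi)\big)\big\|^2=2\sum_{k\le r_1}c_k^2\big(1-|R_{ij}|^k\big)\le C\tau^{-1.8}\sqrt{r_1}=o(t).$$
Together with Lemma 3.3(c), this gives $\|\Pi_{r_1}\zeta^-\|=o(\sqrt t)$. As $\zeta^+=\sqrt2y_i-\zeta^-$, the bound (3.3) also holds for $\zeta^+$.

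Write $v_iy_i+v_jy_j=v_+\zeta^++v_-\zeta^-$, where $v_+^2+v_-^2=1$. Projecting (3.2) onto the degrees in $]r_0,r_1]$ gives $|v_+|\le C\tau^{-1/8}$. Not every unit vector has this property, so the block has at most one eigenvalue in $[0,x_1t]$. Next, Lemma 3.3(b) gives
$$\|v_+\Pi_{r_1}^\perp\zeta^+\|\le C\tau^{-1/8}r_1^{-1/4}=o(\sqrt t).$$
Projecting (3.2) onto the degrees above $r_1$ now yields
$$(1-o(1))\sqrt{\kappa_D}\le\sqrt{x_1t/(1-\delta)}+o(\sqrt t).$$
Thus $\kappa_D\le x''t$ for large $n$.

*The lower bound.* Two overlapping defects form a linked path of length two, so the defects that overlap another one form a negligible set. For the other defects with $\kappa_D\le x't$, the vectors $v_D$ are orthonormal. The compression of $K$ to their span is the Gram matrix of the $\zeta_D$.

Let $P_D$ be the projection onto the span of the rows in $D$. Then $\zeta_D$ is a centered function of $P_D\xi$. The Gaussian maximal correlation inequality gives
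$$\langle\zeta_D,\zeta_{D'}\rangle^2\le\|P_DP_{D'}\|^2\kappa_D\kappa_{D'}\le\operatorname{Tr}(P_DP_{D'})\,\kappa_D\kappa_{D'}.$$
Given that two fixed disjoint sets $D,D'$ are defects, $P_D$ and $P_{D'}$ are independent, and their laws are invariant under signed permutations. The trace therefore has conditional mean at most $4/n$. By (2.3), the off-diagonal part of the Gram matrix has expected squared Frobenius norm at most $Ct^2nT^{-2\beta}=o(t^2d)$. Applying (2.1) with threshold $(x-x')t$, and then the min-max principle, completes the proof. ∎

### 3.3. Proofs of the auxiliary estimates

*Proof of Lemma 3.2.* Set $\nu=3/\alpha+2$, and fix an even integer $r>12+2\nu\alpha$. Let $g=f^{(r)}$. By Assumption 1.2(c), $g$ vanishes at zero to a finite order $l$. For all $s>0$ and $k\ge0$,
$$\mathbb Eg(sG)^2\ge\frac{c\min(s,1)^{2l}}{1+s},\qquad\mathbb Eg^{(k)}(sG)^2\le\frac{C_k}{1+s}.\tag{3.4}$$
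Choose $\theta>0$ with $\theta(2r+4l)<0.005$, and put $b=\tau^{-\theta}$. Let $\mathcal B$ consist of the rows with fewer than $r$ entries of modulus in $[b,1]$. It is negligible by Lemma 2.1(c). For $i\notin\mathcal B$, let $I_i$ be the set of the first $r$ columns carrying such an entry.

Write $W_j^I=\prod_{k\in I}W_{jk}$. Condition on row $i$, and take $j\ne i$ and $I\subset I_i$ with $|I|\ge r/2$. Since $\mathbb E|W_{11}|^{\alpha/2}=Cn^{-1/2}$,
$$\mathbb P(|W_j^I|>n^{-\nu})\le Cn^{\nu\alpha/2-r/4}=O(n^{-3}).$$
Thus w.h.p. all these products have modulus at most $n^{-\nu}$, and $\max_is_i\le n^{2/\alpha}$. We work on this event. Since $b^r>n^{-\nu}$, it also implies that $|I_i\cap I_j|<r/2$ for distinct $i,j\notin\mathcal B$.

Let $\partial_k^*=\xi_k-\partial_k$ be the adjoint of $\partial_k$ in $L^2(\xi)$. Write $g_i^{(k)}=g^{(k)}(W_i\cdot\xi)$, and define
$$\chi_i=\Big(\prod_{k\in I_i}\partial_k^*\Big)g_i^{(0)}.$$
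Integration by parts and the relation $\partial_k\partial_k^*=1+\partial_k^*\partial_k$ give
$$\langle y_j,\chi_i\rangle=W_j^{I_i}\langle g_j^{(0)},g_i^{(0)}\rangle,\qquad
\langle\chi_i,\chi_j\rangle=\sum_{I\subset I_i\cap I_j}W_i^{I_j\setminus I}\,W_j^{I_i\setminus I}\,\langle g_i^{(r-|I|)},g_j^{(r-|I|)}\rangle .$$
Both expressions are $O(n^{-\nu})$ for $i\ne j$. For $i=j$, (3.4) gives
$$|\langle y_i,\chi_i\rangle|\ge\frac{cb^{r+2l}}{1+s_i},\qquad\|\chi_i\|^2\le\frac C{1+s_i}.$$

Let $v$ vanish on $\mathcal B$. Set $F=\sum_iv_iy_i$, $\chi=\sum_i\mathrm{sgn}(W_i^{I_i})v_i\chi_i$ and $|v|_*^2=\sum_iv_i^2/(1+s_i)$. The off-diagonal terms in $\langle F,\chi\rangle$ and in $\|\chi\|^2$ contribute at most
$$Cn^{1-\nu}|v|^2\le Cn^{-1-1/\alpha}|v|_*^2=o(t)|v|_*^2 .$$
Hence $\langle F,\chi\rangle\ge cb^{r+2l}|v|_*^2$ and $\|\chi\|^2\le C|v|_*^2$. Cauchy–Schwarz gives $v^\top Kv=\|F\|^2\ge cb^{2r+4l}|v|_*^2$, which proves the lemma. ∎

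*Proof of Lemma 3.3.* Differentiating the Hermite expansion gives $\|\Pi_r^\perp F\|^2\le C_kr^{-k}\|F^{(k)}\|^2$ for $r\ge k$. For $s\le\tau^{0.7}$, it follows that $\|\Pi_{r_0}^\perp f_s\|^2\le C_k(s^2/r_0)^k\le C_k\tau^{-0.1k}$. This is (a).

If $s\le\sqrt r$, the same inequality gives $\|\Pi_r^\perp f_s\|^2\le Cr^{-1}s^2\,\mathbb Ef'(sG)^2\le Cs/r$. If $s>\sqrt r$, use $f_s=a\,\mathrm{sgn}+h_s$, together with $\|h_s\|^2\le C/s$ and $\sum_{k>r}c_k^2\le Cr^{-1/2}$. This is (b).

For (c), split $h=h^>+h^\le$ according to whether $|h|>\tau^{-0.1}$. Assumption 1.2(b) gives $\int|h^>|\le C\tau^{0.05}$ and $\int(h^\le)^2\le C\tau^{-0.05}$. Thus $\|h_s^\le\|^2\le C\tau^{-1.04}$. Let $G_1,G_2$ be standard Gaussians with correlation $1-1/r_1$. Their joint density is at most $C\sqrt{r_1}$, so (3.1) gives
$$\|\Pi_{r_1}h_s^>\|^2\le C\,\mathbb E\big[h^>(sG_1)h^>(sG_2)\big]\le C\sqrt{r_1}\,\tau^{0.1}s^{-2}\le C\tau^{-1.1}.$$
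This proves (c). ∎

## 4. From the population kernel to the conjugate kernel

This section is devoted to the following comparison.

**Proposition 4.1.** *Suppose that $t\ge n^{-1+\varepsilon}$ for some $\varepsilon>0$. For fixed $0<x'<x<x''$,*
$$N_K(x't)-o_{\mathbb P}(d)\le N\big((1-\gamma)xt\big)\le N_K(x''t)+o_{\mathbb P}(d).$$

### 4.1. Inverse of an isotropic sample covariance matrix

Let $z\in\mathbb R^p$ satisfy $\mathbb Ezz^\top=I$. Suppose that there are $c_0\in\,]0,1/2[$ and constants $C_q$ such that, for every $q\ge2$ and every deterministic $p\times p$ matrix $B$,
$$\big\|\,|Bz|-\|B\|_F\big\|_{L^q}\le C_q\,n^{1/2-c_0}\|B\|.\tag{4.1}$$
Let $z_1,\dots,z_m$ be independent copies of $z$, and set $S=m^{-1}\sum_jz_jz_j^\top$.

**Lemma 4.2.** *Under Assumption 1.3, the following hold uniformly over the laws satisfying (4.1) with given constants.*

- *(a) There is $b_*>0$ such that $S\succeq b_*I$ w.h.p.*
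- *(b) For every deterministic orthogonal projection $P$ of rank $k$, with $1\le k=o(n)$,*
$$\big\|(1-\gamma)PS^{-1}P-P\big\|_F^2=o_{\mathbb P}(k).$$

*Proof. Step 1: the expected resolvent.* Let $\eta$ range over a compact subset of $]0,\infty[$. Set
$$Q=(S+\eta)^{-1},\quad Q_1=(S-z_1z_1^\top/m+\eta)^{-1},\quad\gamma_n=p/m,\quad g_n(\eta)=p^{-1}\mathbb E\operatorname{Tr}Q.$$
The Sherman–Morrison formula gives
$$I-\eta\,\mathbb EQ=\mathbb E\frac{Q_1z_1z_1^\top}{1+z_1^\top Q_1z_1/m}.$$
Removing one sample changes $\operatorname{Tr}Q$ by at most $1/\eta$. The bounded differences inequality, and (4.1) with $B=Q_1^{1/2}$, show that $z_1^\top Q_1z_1/m=\gamma_ng_n+O(n^{-c_0})$ in every $L^q$.

For a unit vector $v$, the variable $v^\top Q_1z_1z_1^\top v$ has $L^1$ norm $O(1)$ and $L^2$ norm $O(n)$. By interpolation, its $L^{q/(q-1)}$ norm is $O(n^{2/q})$. Its mean is $v^\top(\mathbb EQ_1)v=v^\top(\mathbb EQ)v+O(1/m)$. Hölder's inequality with $q=4/c_0$ therefore gives
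$$\Big(\eta+\frac1{1+\gamma_ng_n}\Big)\,v^\top(\mathbb EQ)v=1+O(n^{-c_0/2}).$$

Let $\pi_n$ be the Marchenko–Pastur law with ratio $\gamma_n$, and let $\bar g_n(\eta)=\int(x+\eta)^{-1}d\pi_n(x)$. This solves $\eta g+g/(1+\gamma_ng)=1$, and the left side has derivative at least $\eta$ in $g\ge0$. Averaging the last display over an orthonormal basis gives $g_n-\bar g_n=O(n^{-c_0/2})$. Consequently,
$$\|\mathbb EQ-\bar g_n(\eta)I\|=O(n^{-c_0/2}).\tag{4.2}$$

*Step 2: there are few small eigenvalues.* Put $b=(1-\sqrt\gamma)^2/4$, so that $\pi_n$ is supported in $[3b,\infty[$ for large $n$. The function $g_n-\bar g_n$ is holomorphic and uniformly bounded on the disc $|\eta-b|<3b/4$. It is $O(n^{-c_0/2})$ on the segment $[3b/4,b]$. By the two-constants theorem, it is $O(n^{-c'})$ on the circle $|\eta-b|=b/2$, for some $c'>0$. Cauchy's estimate at $b$ gives, for all $j\ge1$,
$$\frac1p\,\mathbb EN_S(b)\le\frac{(2b)^j}p\,\mathbb E\operatorname{Tr}(S+b)^{-j}\le2^{-j}+C4^jn^{-c'}.$$
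Choose $j$ with $8^j\asymp n^{c'}$. By Markov's inequality, $N_S(b)\le n^{1-c'/4}$ w.h.p.

*Step 3: there are none.* Set $\Sigma_j=\sum_{i\le j}z_iz_i^\top$ and $m_0=\lceil(p+m)/2\rceil$. Step 2 applies to the first $m_0$ samples. Thus there are $b_1,c_1>0$ such that the event
$$\Omega_{m_0}=\{N_{\Sigma_{m_0}}(b_1n)\le n^{1-c_1}\}$$
holds w.h.p. Choose $0<c_2<\min(c_1,2c_0)$, and define
$$\ell=n^{1-c_2},\qquad\Psi_j=\operatorname{Tr}e^{-\Sigma_j/\ell}.$$

Fix $m_0\le j<m$, and condition on $z_1,\dots,z_j$, assuming $\Omega_{m_0}$. Let $P_j$ be the spectral projection of $\Sigma_j$ on $[0,b_1n]$. By monotonicity, its rank is at most $n^{1-c_1}$. Write $z=z_{j+1}$. By (4.1), the event
$$\Omega_{j+1}=\{|P_jz|^2\le\ell,\ |z|^2\le2p\}$$
fails with conditional probability smaller than any power of $1/n$. In particular, the conditional expectation of $zz^\top\mathbf 1_{\Omega_{j+1}}$ is at least $I/2$.

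Fix $\theta\in\,]0,1/2]$ with $4\theta p\le b_1n/2$ for large $n$. The inequality $(x+y)^2\ge\theta x^2-2\theta y^2$ gives
$$zz^\top\succeq\theta P_jzz^\top P_j-2\theta P_j^\perp zz^\top P_j^\perp .$$
On $\Omega_{j+1}$, it follows that
$$\Sigma_{j+1}\succeq P_j(\Sigma_j+\theta zz^\top)P_j+\tfrac12b_1nP_j^\perp.$$
Apply the Golden–Thompson inequality on the range of $P_j$, and use $e^{-x}\le1-x/2$ on $[0,1]$. This yields
$$\mathbb E\big[\Psi_{j+1}\mathbf 1_{\Omega_{j+1}}\mid z_1,\dots,z_j\big]\le\Big(1-\frac\theta{4\ell}\Big)\Psi_j+pe^{-b_1n/(2\ell)}.$$
The event $\Omega=\bigcap_{j=m_0}^m\Omega_j$ holds w.h.p. Since $m-m_0\ge cn$, iteration gives $\mathbb E[\Psi_m\mathbf 1_\Omega]\le e^{-2c_3n/\ell}$ for some $c_3>0$. By Markov's inequality, $\Sigma_m\succeq c_3nI$ w.h.p. This proves (a).

*Step 4: compression of the inverse.* Fix $\eta>0$. The Efron–Stein inequality, applied entrywise, gives
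$$\mathbb E\|P(Q-\mathbb EQ)P\|_F^2\le m\,\mathbb E\|P(Q-Q_1)P\|_F^2\le m^{-1}\mathbb E|PQ_1z_1|^4 .$$
The variable $|PQ_1z_1|^2$ has mean at most $Ck$. By (4.1), it has polynomially bounded moments, and it exceeds $C(k+n^{1-c_0})$ with probability smaller than any power of $1/n$. The right side is therefore at most $Ck(k+n^{1-c_0})/m=o(k)$. With (4.2), this gives
$$\|PQP-\bar g_n(\eta)P\|_F^2=o_{\mathbb P}(k).$$
By (a), $\|S^{-1}-Q\|\le\eta/b_*^2$ w.h.p. Also $\bar g_n(\eta)\to1/(1-\gamma)$ as $n\to\infty$ and then $\eta\to0$. This proves (b). ∎

### 4.2. Concentration of the features

The vector $y=(y_i)_{i\le p}$ has a very large Lipschitz constant as a function of $\xi$. Convex functions of $y$ nevertheless concentrate, because $f$ is bounded. Let $\vartheta\in\{\pm1\}^p$ be uniform and independent of everything else, and set
$$t'=t/\log n,\qquad\tilde y=y+\sqrt{t'}\,\vartheta,\qquad\tilde K=K+t'I .$$

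**Lemma 4.3.** *Suppose that $t\ge n^{-1+\varepsilon}$, with $0<\varepsilon<1$. For $W$ in an event of probability tending to one, the conditional law of $z=\tilde K^{-1/2}\tilde y$ satisfies $\mathbb Ezz^\top=I$ and (4.1), with $c_0=\varepsilon/3$ and deterministic constants.*

We use the following consequence of [6, Theorems 2 and 4]. Let $F$ be a function of independent variables, and let $F'_k$ be its value after resampling the $k$th one. If $\sum_k(F-F'_k)_+^2\le V^2$ almost surely for a constant $V$, then
$$\|F-\mathbb EF\|_{L^q}\le C_qV\qquad\text{for all }q\ge2.\tag{4.3}$$

*Proof.* The identity $\mathbb Ezz^\top=I$ is immediate. Define $U_{ik}=\min(W_{ik}^2,1)$ and $W^\flat_{ik}=W_{ik}\mathbf 1_{|W_{ik}|\le1}$. Since $\mathbb EU_{ik}\le C/n$, Bernstein's inequality shows that w.h.p. all row and column sums of $U$ are at most $C\log n$. Hence $\|U\|\le C\log n$. The matrix Bernstein inequality [20] gives $\|W^\flat\|\le C\log n$ w.h.p. Fix $W$ satisfying both bounds.

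The variable $F=|B\tilde K^{-1/2}\tilde y|$ is a convex function of $\tilde y$, with Lipschitz constant $L=\|B\|/\sqrt{t'}$. Suppose first that each $\xi_k$ is conditioned on $|\xi_k|\le\log n$. Let $\Delta_{ik}$ be $y_i$ minus its value when $\xi_k$ is replaced by an independent copy $\xi_k'$. Taylor's formula when $|W_{ik}|\le1$, and the boundedness of $f$ otherwise, give
$$\big|\Delta_{ik}-f'(W_i\cdot\xi)\,W^\flat_{ik}\,(\xi_k-\xi'_k)\big|\le CU_{ik}\log^2n .$$
Thus $\|\Delta\|\le C\log^3n$. Taking a subgradient of $F$ at $\tilde y$, and summing over the coordinates of both $\xi$ and $\vartheta$, we obtain
$$\sum_k(F-F'_k)_+^2\le L^2(\|\Delta\|^2+4t').$$
By (4.3), $\|F-\mathbb EF\|_{L^q}\le C_qL\log^3n$.

The conditioning excludes an event of probability smaller than any power of $1/n$, and always $F\le CL\sqrt n$. The same bound therefore holds without the conditioning. Finally, $\mathbb EF^2=\|B\|_F^2$, so $|\mathbb EF-\|B\|_F|\le\|F-\mathbb EF\|_{L^2}$. Since $L\log^3n\le Cn^{1/2-\varepsilon/3}\|B\|$, this proves (4.1). ∎

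### 4.3. Proof of Proposition 4.1

Add independent copies of $\sqrt{t'/m}\,\vartheta$ to the columns of $Y$, and call the result $\tilde Y$. A $p\times m$ matrix of independent signs has norm $O_{\mathbb P}(\sqrt n)$, so the singular values change by $o_{\mathbb P}(\sqrt t)$. Also $\|\tilde K-K\|=o(t)$. It thus suffices to compare $\tilde K$ with
$$\tilde M=\tilde Y\tilde Y^\top=\tilde K^{1/2}S\tilde K^{1/2}.$$
By Lemma 4.3, we may apply Lemma 4.2 to $S$, conditionally on $W$.

The inverse square roots of the eigenvalues of $\tilde M$ are the singular values of $S^{-1/2}\tilde K^{-1/2}$. Fix a large constant $L$, and let $P$ be the spectral projection of $\tilde K$ on $[0,Lt]$. By Lemma 4.2(a), multiplying $S^{-1/2}\tilde K^{-1/2}$ on the right by $P$ changes each singular value by at most $(b_*Lt)^{-1/2}$, w.h.p.

Propositions 2.3 and 3.1 give $\operatorname{rank}P=O_{\mathbb P}(d)$, and $d=o(n)$. For fixed $\delta>0$, Lemma 4.2(b) and (2.1) then give
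$$(1-\gamma)PS^{-1}P=P+E_1+E_2,\qquad-\delta P\preceq E_1\preceq\delta P,\qquad\operatorname{rank}E_2=o_{\mathbb P}(d).$$
The squared singular values of $S^{-1/2}\tilde K^{-1/2}P$ are the eigenvalues of $\tilde K^{-1/2}PS^{-1}P\tilde K^{-1/2}$. Up to a perturbation of rank $o_{\mathbb P}(d)$, this matrix lies between
$$\frac{1-\delta}{1-\gamma}\,\tilde K^{-1}P\qquad\text{and}\qquad\frac{1+\delta}{1-\gamma}\,\tilde K^{-1}P .$$
Taking $L$ large and $\delta$ small, depending on $x',x,x''$, proves the proposition. ∎

## 5. Validity and breakdown of the global law

### 5.1. Proofs of Theorems 1.4 and 1.5

We first justify the existence of $\mu$ when $f$ is not integrable. Multiply $f$ by a smooth, even, compactly supported cutoff with values in $[0,1]$ and equal to one on $[-L,L]$. The global law of [9] applies to the resulting feature matrix $Y_L$, and
$$p^{-1}\mathbb E\|Y-Y_L\|_F^2\le C\,\mathbb P(s_1|G|>L).$$
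The right side tends to zero as $L\to\infty$, uniformly in $n$. By the Hoffman–Wielandt inequality for singular values, the limiting singular value laws of the $Y_L$ form a Cauchy family in the bounded Lipschitz metric. The empirical singular value distribution of $Y$ converges in probability to their limit. Squaring gives $\mu$.

For $t\ge n^{-1+\varepsilon}$ and $0<x'<x<x''$, Propositions 3.1 and 4.1 give
$$N_*\Big(\frac{x't}{1-\gamma}\Big)-o_{\mathbb P}(d)\le N(xt)\le N_*\Big(\frac{x''t}{1-\gamma}\Big)+o_{\mathbb P}(d).\tag{5.1}$$

*Proof of Theorem 1.4.* By (5.1) and Proposition 2.3, every sequence $t_n$ as in the theorem satisfies
$$N(t_n)/(pt_n^\beta)\to\Theta\quad\text{in probability.}\tag{5.2}$$
It remains to prove the asymptotics of $\mu$. Otherwise, there is a sequence $x_k\downarrow0$ along which $\mu([0,x_k])/x_k^\beta$ stays away from $\Theta$. By right continuity, we may assume that no $x_k$ is an atom of $\mu$. For each $k$, we then have $N(x_k)/p\to\mu([0,x_k])$ in probability. If $k(n)\to\infty$ slowly enough, the sequence $t_n=x_{k(n)}$ satisfies the hypotheses of the theorem, and
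$$\big(N(t_n)/p-\mu([0,t_n])\big)/t_n^\beta\to0\quad\text{in probability.}$$
This contradicts (5.2). ∎

*Proof of Theorem 1.5.* Take $t=(\Theta p)^{-1/\beta}$. Since $\beta>1$, we have $t\ge n^{-1+\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Here $d$ is bounded, so (5.1) holds w.h.p. without error terms. By Proposition 2.3, the points $(1-\gamma)\kappa_D/t$ converge to a Poisson process with mean $x^\beta$ on $[0,x]$.

This mean is continuous in $x$. Letting $x',x''\to x$ shows that $N(xt)=N_*(xt/(1-\gamma))$ w.h.p., for each fixed $x>0$. The finite-dimensional distributions of the counting functions therefore converge, and the theorem follows. ∎

### 5.2. Proof of Theorem 1.6

All three statements follow from one lower bound.

**Proposition 5.1.** *Let $L_n>0$ and $\ell_n\ge1$ satisfy $n\ell_n=o(L_n)$ and $nL_n^{-\beta}\to\infty$. Let $t_n\ge0$ satisfy*
$$\frac1{L_n}\int_{\ell_n}^\infty h(x)^2\,dx=o(t_n),$$
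*where $t_n=0$ is allowed if the integral vanishes. Then $N(t_n)\ge cnL_n^{-\beta}$ w.h.p.*

*Proof.* Define defects with $\tau=L_n$. W.h.p. there is a family of $q\ge cnL_n^{-\beta}$ disjoint defects whose rows satisfy $s_i>L_n$ and, if $a\ne0$, also $w_i>L_n$ and $\sigma_i\le\sigma_0$. Here $\sigma_0$ is a large constant. For $a=0$, this follows from Lemma 2.1(b). For $a\ne0$, it follows from Step 3 in the proof of Proposition 2.3, with $\delta=1$. Condition on such a matrix $W$, and let $X_j$ denote the columns of $X$.

Call a defect $D$ of the family *saturated* if, for all $i\in D$ and $j\le m$, we have $|W_i\cdot X_j|\ge\ell_n$ and, when $a\ne0$,
$$\mathrm{sgn}(W_i\cdot X_j)=\mathrm{sgn}\big(W_{ik(i)}X_{k(i)j}\big).$$
For given $i$ and $j$, these conditions fail with probability at most $(\ell_n+\sigma_0)/L_n=o(1/m)$. By Markov's inequality, at least $q/2$ defects are saturated, w.h.p.

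For a saturated defect, the terms $a\,\mathrm{sgn}$ cancel in $Y^\top v_D$. Hence
$$v_D^\top Mv_D\le\frac1m\sum_{i\in D}\sum_{j=1}^mh(W_i\cdot X_j)^2\,\mathbf 1_{|W_i\cdot X_j|\ge\ell_n}.$$
The right side has expectation at most $CL_n^{-1}\int_{\ell_n}^\infty h^2$. Thus, w.h.p., the compression of $M$ to the span of the saturated $v_D$ has trace at most $qt_n/4$. It then has at least $q/4$ eigenvalues in $[0,t_n]$. The min-max principle completes the proof. ∎

*Proof of Theorem 1.6.* For (a), set $\ell_n=(nt_n)^{-1/2}\to\infty$. Choose $\delta_n\to0$ such that both $(nt_n)^{1/2}$ and $\int_{\ell_n}^\infty h^2$ are $o(\delta_n)$. Proposition 5.1, with $L_n=\delta_n/t_n$, gives
$$N(t_n)\ge c\,\delta_n^{-\beta}\,nt_n^\beta\quad\text{w.h.p.}$$
The first claim follows from $\mu([0,t])\sim\Theta t^\beta$. Taking $t_n=xn^{-1/\beta}$, with any $x>0$, gives the second.

For (b), take $\ell_n=n^\varepsilon$ and $L_n=n^{1+2\varepsilon}$, with $\varepsilon>0$ small. Then $N(n^{-D})\ge cn^{1-\beta(1+2\varepsilon)}$ w.h.p. The same bound holds for $N(0)$ if $h$ has compact support. Conversely, Theorem 1.4 gives
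$$N(0)\le N(n^{-D})\le N(n^{-1+\varepsilon})\le Cn^{1-\beta(1-\varepsilon)}\quad\text{w.h.p.}$$
Letting $\varepsilon\to0$ proves (b).

For (c), we may assume that $\omega_n\le\log n$. Take $\ell_n=n^{1/(2\alpha)-1}/\omega_n$, $L_n=n^{1/(2\alpha)}/\sqrt{\omega_n}$ and $t_n=e^{-\ell_n}$. Since $\int_\ell^\infty(1-\tanh x)^2dx\le e^{-4\ell}$, Proposition 5.1 gives $N(t_n)\ge1$ w.h.p. ∎

**Remark 5.2** (Dependence on the data). Replace the entries of $X$ by independent uniform signs, and take $f=\tanh$. Then, for every $\alpha\in\,]0,2[$ and every $\omega_n\to\infty$,
$$\lambda_1\le\exp(-n^{1/(2\alpha)}/\omega_n)\quad\text{w.h.p.}$$
Indeed, assume that $\omega_n\le\log n$, and set $L_n=n^{1/(2\alpha)}/\omega_n$. As above, there is w.h.p. a defect $D$ whose two rows have $w_i>L_n$ and $\sigma_i\le\sigma_0$. The bound $1-\tanh x\le2e^{-2x}$ and Hoeffding's lemma give
$$\mathbb E_X\big[v_D^\top Mv_D\big]\le8e^{-4L_n+8\sigma_0^2},$$
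and Markov's inequality applies. Thus Theorem 1.5 fails for these data, although they are symmetric, bounded and have the same variance as the Gaussian data.
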